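\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sf}{S_{\rm finer}}

\title{A simple proof of nonrecursive entropy growth\\
in a computable Hamiltonian system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of S.~Kim: there is a smooth computable
Hamiltonian system on $\R^6$, with computable initial density and initial entropy,
whose information capacity under a fixed grid is always finite but grows faster than
any recursive function. As in Kim's example, the support of the density is unbounded
and has finite volume. Our density consists of pulses which drift rigidly for
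prescribed times and are then sheared. The growth estimate takes one partial
derivative. It applies to every grid of mesh $1/k$, $k=1,2,\dots$, and shows that
each recursive function is exceeded at all sufficiently large times.
\end{abstract}

\section{Introduction}

Entropy measures how much we do not know about the state of a system. A Hamiltonian
flow preserves volume, but it can draw one cell of a partition across many others.
An observer with fixed resolution then needs additional bits to retain the initial
information. It is natural to ask whether an algorithm can tell how many.

Computable data do not always give computable answers. Pour-El and Richards showed
this for many problems of analysis and physics \cite{PR}. Kim studied the entropy of
discretized Hamiltonian systems in \cite{Kim0}, and showed in \cite{Kim} that the
number of additional bits need not have a recursive bound as a function of time.
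Ay, M\"uller and Szko{\l}a obtained a computable discrete distribution with
noncomputable entropy by spreading the weights $2^{-n}$ over suitable sets
\cite[Example 22]{AMS}.

The only earlier proof of Kim's theorem that we know is the original one. It glues
together infinitely many Hamiltonians, each stretching doubly exponentially in time,
and uses a doubly indexed family of probability pulses. The entropy produced by a
cell is estimated from both sides by an approximate count of the cells it overlaps.
The two estimates are summed into power series, and these are compared with an
entire function of Pour-El and Richards that has no recursive bound.

In this article we encode the recursion theory in \emph{delays} instead of rates of
growth. The Hamiltonian is
\[
 H=p_1-\theta(q_1)\,q_2^2 ,
\]
where $\theta$ is a smooth switch vanishing for $q_1\le0$. The $n$th pulse drifts
unchanged for a time $a(n)$, enters the region $q_1>0$, and two time units later
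contributes at least $n$ bits. At any time only finitely many pulses have entered,
so finiteness needs no upper estimate of the stretching. The gluing, the two-sided
count and the entire function all drop out.

From \cite{Kim} we keep the definitions, the use of smooth pulses, and the use of one
coordinate as a clock. Obtaining entropy from a thinly spread weight $2^{-n}$ is a
familiar device, used in both \cite{Kim} and \cite{AMS}. Our delays come from a
variant, proved below, of the waiting lemma of \cite{PR} and of Rad\'o's busy beaver
argument \cite{Rado}.

\section{Entropy and information capacity}

We first recall the quantities studied in \cite{Kim}. Logarithms have base $2$, and
$\eta(x)=-x\log x$ on $[0,1]$, with $\eta(0)=0$. The phase space is $\R^6$, with
coordinates $(\mathbf p,\mathbf q)=(p_1,p_2,p_3,q_1,q_2,q_3)$. For an integer
$k\ge1$, the \emph{grid of mesh $1/k$} has as its cells $C_j$ the products of six
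intervals $[l/k,(l+1)/k)$, $l\in\mathbb Z$. Each cell has volume $\mu=k^{-6}$. The
computable partitions used in \cite{Kim} are the grids with $k$ a power of $2$.

Let $\rho$ be the initial probability density and $\Phi_t$ the Hamiltonian flow. Put
\begin{equation}\label{aij}
 P_j=\int_{C_j}\rho,\qquad
 a_{ij}(t)=\frac{\vol(C_i\cap\Phi_tC_j)}{\mu}
          =\frac{\vol(C_j\cap\Phi_t^{-1}C_i)}{\mu}.
\end{equation}
The last equality is Liouville's theorem. Thus $a_{ij}(t)$ is the fraction of $C_j$
carried into $C_i$, and $\sum_i a_{ij}(t)=1$. The entropies under the original
partition and under its refinement by the moved cells are
\[
 S(t)=\sum_i\eta\Big(\sum_j a_{ij}(t)P_j\Big),\qquad
 \Sf(t)=\sum_{i,j}\eta\big(a_{ij}(t)P_j\big).
\]
With reference volume $1$, the entropy $S(t)$ splits into the \emph{information part}
$S(t)+\log\mu$ and the \emph{information capacity} $-\log\mu=6\log k$. Keeping the
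initial information by refinement requires the \emph{increase of information
capacity}\footnote{This is the form used in Section 4 of \cite{Kim}. Eq.~(12) there
is printed with $a_{ij}$ transposed. Since $a_{ji}(t)=a_{ij}(-t)$, our result for
$\Delta$ holds for that form too, after replacing $H$ by $-H$.}
\begin{equation}\label{Delta}
 \Delta(t)=\sum_j P_j\,h_j(t),\qquad h_j(t)=\sum_i\eta\big(a_{ij}(t)\big).
\end{equation}

Consider a random pair $(I,J)$ with law $a_{ij}(t)P_j$. Then $S(0)$, $S(t)$ and
$\Sf(t)$ are the Shannon entropies of $J$, $I$ and $(I,J)$, and $\Delta(t)$ is the
conditional entropy of $I$ given $J$. The elementary relations among these entropies
\cite{Shannon} read, with values in $[0,\infty]$,
\begin{equation}\label{chain}
 \Delta(t)\le S(t)\le \Sf(t)=S(0)+\Delta(t).
\end{equation}
So it is enough to study $S(0)$ and $\Delta(t)$.

\section{Computability preliminaries}

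We write $\N=\{0,1,2,\dots\}$. A \emph{recursive function} is a total function on the
natural numbers computed by a Turing machine. We use the standard notions of
computable analysis \cite{PR,Weihrauch}, in their machine form.

\begin{definition}
A sequence of reals $x_n$ is {\bf computable} if an algorithm, given $n$ and $N$,
returns a rational within $2^{-N}$ of $x_n$. A real number is computable if the
constant sequence is. A function $g$ of real variables is computable if an algorithm,
given $N$ and access to arbitrarily accurate rational approximations of $x$, returns a
rational within $2^{-N}$ of $g(x)$.
\end{definition}

The arithmetic operations, $\max$, $\exp$ and $\log$ are computable on their domains.
Computability is preserved by composition and by uniform limits with a recursive rate
of convergence. The integral of a computable function over a rational box can be
computed from the corners of the box. These are all the facts we take from
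\cite{PR,Weihrauch}.

The following lemma supplies the delays.

\begin{lemma}\label{delay}
There is a recursive function $a:\{1,2,\dots\}\to\N$ such that
\begin{itemize}
\item[(a)] $a$ takes each value only finitely many times;
\item[(b)] for every recursive $f$ and all sufficiently large $m$, there is an
$n>f(m)$ with $a(n)=m$.
\end{itemize}
\end{lemma}

\begin{proof}
Consider the triples $(e,m,y)\in\N^3$ such that $e\le m$ and the $e$th Turing machine
halts on input $m$ with output at least $y$. There are infinitely many. By running all
machines on all inputs in parallel we can list them without repetition. Let $a(n)$ be
the middle entry of the $n$th triple.

For a given $m$ there are $m+1$ machines to consider, each with at most one output.
This gives (a). If machine $e$ computes $f$ and $m\ge e$, the list contains the
$f(m)+1$ triples $(e,m,0),\dots,(e,m,f(m))$. One of them has position $n>f(m)$, which
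gives (b).
\end{proof}

\section{Time evolution of entropy}

We now construct the system and prove the result of \cite{Kim} in the following form.

\begin{theorem}\label{main}
There are a $C^\infty$ Hamiltonian $H$ and a $C^\infty$ probability density $\rho$ on
$\R^6$ such that the following hold for every grid of mesh $1/k$, $k=1,2,\dots$.
\begin{itemize}
\item[(i)] $H$, its first partial derivatives and $\rho$ are computable. The flow
exists for all times, and the support of $\rho$ is unbounded and has volume $1$.
\item[(ii)] The initial entropy $S(0)$, its information part and its information
capacity are computable.
\item[(iii)] $\Delta(t)$, $S(t)$ and $\Sf(t)$ are finite for every real $t\ge0$.
\item[(iv)] For every recursive $f$, all three exceed $f(\lfloor t\rfloor)$ for all
sufficiently large real $t$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{(i) The system.} Define
\begin{equation}\label{H}
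 \theta(x)=\begin{cases}2^{-1/x}&\text{for }x>0,\\0&\text{for }x\le0,\end{cases}
 \qquad H=p_1-\theta(q_1)\,q_2^2 .
\end{equation}
The function $\theta$ is $C^\infty$, and $\theta(x)\ge1/2$ for $x\ge1$. On $[0,1]$ we
have $0\le\theta(x),\theta'(x)\le13x$ and $0\le\eta(x)\le2\sqrt x$. Hence each
$g\in\{\theta,\theta',\eta\}$ is the uniform limit, at an explicit rate, of
$g(\max(x,2^{-N}))$, and is computable. So are $H$ and its first partial derivatives.

Hamilton's equations are $\dot q_1=1$, $\dot p_1=\theta'(q_1)q_2^2$ and
$\dot p_2=2\theta(q_1)q_2$, with $q_2,q_3,p_3$ constant. Writing initial values
without an argument, we get for all $t$
\begin{equation}\label{flow}
\begin{aligned}
 q_1(t)&=q_1+t,\\
 p_1(t)&=p_1+\big(\theta(q_1+t)-\theta(q_1)\big)\,q_2^2,\\
 p_2(t)&=p_2+2q_2\int_0^t\theta(q_1+s)\,ds .
\end{aligned}
\end{equation}

Take $a$ from Lemma~\ref{delay}. For $n\ge1$ let $R_n=2^{n2^n}$, and let $Q_n$ be the
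unit cube
\[
 -a(n)-1\le q_1<-a(n),\qquad R_n\le q_2<R_n+1,\qquad 0\le p_1,p_2,p_3,q_3<1 .
\]
These cubes are disjoint, and each is a union of $k^6$ cells. Let
$\phi(x)=c\,\theta(x)\theta(1-x)$, where the computable constant $c$ makes
$\int\phi=1$. Its support is $[0,1]$. Put
\begin{equation}\label{rho}
 \rho=\sum_{n=1}^\infty\phi(2^np_1)\,\phi(p_2)\,\phi(p_3)\,
      \phi\big(q_1+a(n)+1\big)\,\phi(q_2-R_n)\,\phi(q_3).
\end{equation}
The $n$th pulse vanishes outside $Q_n$. Its integral and the volume of its support
both equal $2^{-n}$. Thus $\rho$ is a probability density whose support is unbounded
and has volume $1$. Where $q_2\le M$, all terms with $n>M$ vanish, so $\rho$ is
$C^\infty$ and computable.

\medskip
\emph{(ii) The initial entropy.} We have $S(0)=\sum_n s_n$, where the numbers
$s_n=\sum_{C_j\subset Q_n}\eta(P_j)$ form a computable sequence. By concavity of
$\eta$,
\[
 0\le s_n\le k^6\,\eta(2^{-n}k^{-6})=2^{-n}(n+6\log k).
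\]
The series therefore converges at an explicit rate, and $S(0)$ is computable. So are
its two parts, $S(0)-6\log k$ and $6\log k$.

\medskip
\emph{(iii) Finiteness.} Fix $t\ge0$. If $a(n)\ge t$, then by Eq.~(\ref{flow}) the map
$\Phi_t$ merely translates $Q_n$ along the $q_1$ axis. The image of a cell
$C_j\subset Q_n$ then meets at most two cells, so $h_j(t)\le1$. All such cubes
together contribute at most $1$ to $\Delta(t)$.

By Lemma~\ref{delay}(a), the cubes with $a(n)<t$ contain finitely many cells in all.
Each of these has a bounded image, which meets finitely many cells, so its $h_j(t)$
is finite. Hence $\Delta(t)<\infty$, and Eq.~(\ref{chain}) gives (iii).

\medskip
\emph{(iv) Growth.} Suppose that $t\ge a(n)+2$. On $Q_n$ we have $q_1<0$ and
$q_1+t\ge1$, so Eq.~(\ref{flow}) gives
\begin{equation}\label{slope}
 \frac{\partial p_1(t)}{\partial q_2}=2\,\theta(q_1+t)\,q_2\ge R_n .
\end{equation}
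Take a cell $C_j\subset Q_n$ and any cell $C_i$. On a segment across $C_j$ parallel
to the $q_2$ axis, a point can land in $C_i$ only if $p_1(t)$ lies in a given interval
of length $1/k$. By Eq.~(\ref{slope}), such points form a set of length at most
$1/(kR_n)$, which is a fraction at most $1/R_n$ of the segment. Integrating over the
other five coordinates gives $a_{ij}(t)\le1/R_n$. Therefore
\[
 h_j(t)\ge\sum_i a_{ij}(t)\log R_n=n2^n .
\]
The cells of $Q_n$ have total probability $2^{-n}$, so
\begin{equation}\label{key}
 \Delta(t)\ge n\qquad\text{whenever }t\ge a(n)+2 .
\end{equation}
Given a recursive $f$, apply Lemma~\ref{delay}(b) to $m\mapsto f(m+2)$. For all large
$t$ it gives an $n>f(\lfloor t\rfloor)$ with $a(n)=\lfloor t\rfloor-2$. Then
$\Delta(t)>f(\lfloor t\rfloor)$ by Eq.~(\ref{key}), and Eq.~(\ref{chain}) gives (iv).
\end{proof}

A computable sequence of reals has a recursive upper bound: approximate each term
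within $1$, round the absolute value up, and add $1$. By (iv), none of $\Delta(t)$,
$S(t)$ and $\Sf(t)$, taken at $t=0,1,2,\dots$, is a computable sequence. Neither is
the information part $S(t)+\log\mu$ under the original partition.

\section{Summary}

We have proved Kim's theorem with the Hamiltonian $p_1-\theta(q_1)q_2^2$ and a single
sequence of pulses, for all grids of mesh $1/k$. The entropy is finite because only
finitely many pulses have been sheared at any time. It outgrows every recursive
function because the $n$th pulse, once sheared, contributes at least $n$ bits, and the
largest index among these pulses outgrows every recursive function. Thus the
Hamiltonian, the initial density and the initial entropy are computable, but no
algorithm takes the time as input and returns the information under the original
partition, or a bound for the capacity needed to keep it.

\end{document}
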